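# ORDER-PRESERVING ESTIMATES OF THE FAILURE RATE FUNCTION AND THEIR ATTAINABLE MEAN SQUARE ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator of a failure rate $h$ at a point is *order preserving* if no increase of $h$ lowers its expectation to first order. We determine all the positive continuous functions $R(h)$ that such estimators, linear or not, can attain as asymptotic bounds on $n^{4/5}$ times the mean square error. The criterion is an explicit scalar recursion along increasing chains of failure rates. It applies at an interior age of a life test ended at a fixed time, in any convex model of positive failure rates with six bounded derivatives that meets a mild richness condition. Order preservation and the bound are required on compact convex parts of the model.

The criterion gives the exact minimax constant of every such model, and shows that nonlinear estimators can improve on the best nonnegative kernel in maximum risk. Where $h''>0$, the error of the ideal bandwidth can be matched within the factor $5^{2/5}$ and no smaller one. Where $h''<0$, no finite factor is possible if the survival probability may be arbitrarily small.

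## 1. Introduction and Summary

Kernel estimates of the failure rate $h$ go back to Watson and Leadbetter (1964). With a nonnegative kernel, their mean square error (MSE) is in general of order $n^{-4/5}$ at best, as for densities [Rosenblatt (1956), Bartlett (1963)]. Singpurwalla and Wong (1980) sought faster rates with the sinc kernel. They noted that the resulting estimate can be negative, and suggested that this may be the price of a small bias and MSE.

Negative *values* are easily removed, by truncation or as in Terrell and Scott (1980). Negative *weights* have a more lasting effect: if a device is made less reliable at certain ages, the expected estimate of its failure rate goes down. We call an estimator order preserving if this does not happen (Definition 2.1). The notion applies to every estimator, linear or not. It is not hard to see that it imposes the rate $n^{-4/5}$. Our goal is to find exactly what it costs, at all $h$ simultaneously: for which functions $R$ can an order-preserving estimator of $h(x_0)$ satisfy

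$$n^{4/5}\,\mathrm{MSE}(h)\le R(h)+o(1)\,?$$

Theorem 3.1 gives a necessary and sufficient condition, for positive continuous $R$ on the convex models of smooth failure rates defined in Section 3. These include polynomial models, band-limited models, and models whose Fourier transforms decrease exponentially. Sections 4 and 5 contain the proof. In Section 6 we draw four consequences.

1. On an open convex set in $C^2$, the same functions $R$ are attainable whether $h$ is known to be band-limited or only to have six bounded derivatives.
2. The minimax constant is $(27D/800)^{2/5}$, where $D$ is a weighted length of the longest chain in the model. Under bounds on the level, curvature and integral of $h$, this is about $0.78$ times the constant of the best symmetric nonnegative kernel with a nonrandom bandwidth.
3. Relative to the ideal bandwidth, the exact price of order preservation is $5^{2/5}\approx1.90$ if $h''(x_0)>0$. If $h''(x_0)<0$, the price is an explicit, unbounded function of the uncertainty about the survival probability.
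4. On the set of all positive smooth failure rates, no attainable $R$ improves on the asymptotic MSE of an Epanechnikov estimate.

The closest earlier result is that of Epanechnikov (1969), who optimized over nonnegative kernels. Reading the information inequality as a differential inequality for the bias is due to Hodges and Lehmann (1951). Brown and Farrell (1990) and Brown and Low (1991) applied that inequality to curve estimation. Low (1995) and Derumigny and Schmidt-Hieber (2023) study constraints on the size of the bias, whereas ours is on the sign of the derivative of the mean.

For unconstrained Gaussian problems, hardest one-dimensional subfamilies give the minimax risk within a factor $1.25$ [Donoho and Liu (1991)], and nonlinear estimators can beat linear ones [Sacks and Strawderman (1982)]. Under our constraint, one-dimensional chains determine the whole set of attainable risk functions, with no loss of constants.

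## 2. Preliminaries: Order-Preserving Estimates

Fix $0<x_0<\tau<\infty$. We observe $Z_i=\min(X_i,\tau)$, $i=1,\dots,n$, where the lifetimes $X_i$ are independent with a failure rate $h$ that is positive and continuous on $[0,\tau]$. Let $S(x)=\exp(-\int_0^xh)$ and $F=1-S$. Throughout,

$$s(h)=h''(x_0),\qquad v(h)=\frac{h(x_0)}{S(x_0)},\qquad \delta=n^{-2/5},\qquad \kappa=\frac{3}{5\sqrt5},\qquad c=\frac{\kappa^2}{2}=\frac{9}{250}.$$

An *estimator* is a square integrable function $T$ of $Z_1,\dots,Z_n$. For fixed $n$ all likelihood ratios are bounded, so integrability does not depend on $h$.

**Definition 2.1:** The *response* of $T$ at $h$ is

$$K_h(x)=S(x)\sum_{i=1}^n\{E_h(T\mid Z_i=x)-E_h(T\mid Z_i>x)\},\qquad 0<x<\tau. \tag{2.1}$$

We say that $T$ is *order preserving* on a set $\mathcal H$ if $K_h\ge0$ almost everywhere for each $h\in\mathcal H$.

The next lemma is the information inequality in terms of the failure rate [compare Efron and Johnstone (1990)].

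**Lemma 2.2:** For continuous $g$,

$$\frac{d}{dt}E_{h+tg}T\Big|_{t=0}=\int_0^\tau K_h\,g,\qquad\text{and}\qquad \int_0^\tau K_h^2\,\frac hS\le n\operatorname{Var}_hT. \tag{2.2}$$

*Proof:* For bounded measurable $g$, the score in the direction $g$ is

$$\ell_g=\sum_i\Big\{1(Z_i<\tau)\frac{g(Z_i)}{h(Z_i)}-\int_0^{Z_i}g\Big\}.$$

It has mean zero and variance $n\int g^2S/h$. By Fubini's theorem $E_h(T\ell_g)=\int K_hg$, which gives the first assertion. For the second, apply the Cauchy–Schwarz inequality with $g=(K_hh/S)1(|K_h|\le M)$ and let $M\to\infty$. //

Thus, if $T$ is order preserving on a convex set, then $E_hT\le E_{\tilde h}T$ whenever $h\le\tilde h$ belong to that set. Conversely, $K_h\ge0$ if the mean does not decrease at $h$ in a dense set of nonnegative directions.

**Lemma 2.3** [Epanechnikov (1969)]**:** If $f\ge0$, then

$$\Big(\int f^2\Big)^2\int(x-x_0)^2f\ \ge\ \kappa^2\Big(\int f\Big)^5.$$

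*Proof:* Put $\mu=\int(x-x_0)^2f$. Then

$$t^2\int f-\mu\le\int\{t^2-(x-x_0)^2\}_+\,f\le(16t^5/15)^{1/2}\|f\|_2 .$$

Take $t^2=5\mu/\int f$. //

We also need some facts about linear estimates. Given $N$ of the observations and a bounded function $L\ge0$, let

$$\hat h[L]=\sum_{j:\,Z_{(j)}<\tau}\frac{L(Z_{(j)})}{N-j+1}.$$

Let $Y(x)$ be the number at risk at age $x$. Then $\hat h[L]-\int Lh\,1(Y>0)$ has mean zero and variance $\int L^2h\,E\{1(Y>0)/Y\}$ [Andersen et al. (1993), Chapter IV]. Since $Y(x)$ is binomial,

$$E\hat h[L]=\int Lh(1-F^N),\qquad \operatorname{Var}\hat h[L]=\frac{1+o(1)}{N}\int L^2\frac hS . \tag{2.3}$$

This is uniform in $L$, and in $h$ bounded away from $0$ and $\infty$. Differentiating the mean shows that the response of $\hat h[L]$ is

$$L(x)\{1-F^N(x)\}-N\int_x^\tau LhF^{N-1}S. \tag{2.4}$$

Its negative part is exponentially small when $\int L$ is bounded. Defects of this kind can be repaired.

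**Lemma 2.4:** Suppose that $K_h\ge-\eta$ and $S(\tau)\ge S_0>0$ for all $h\in\mathcal H$, where $\eta\ge0$. Then $T+\eta\,1(Z_1<\tau)/S_0$ is order preserving on $\mathcal H$.

*Proof:* The added term has the constant response $\eta S(\tau)/S_0$. //

Let $e_\sigma$ be the Epanechnikov density with center $x_0$ and variance $\sigma^2$:

$$e_\sigma(x)=\frac{3}{4\sqrt5\,\sigma}\Big\{1-\frac{(x-x_0)^2}{5\sigma^2}\Big\}_+,\qquad \int e_\sigma^2=\frac\kappa\sigma .$$

The estimate $\hat h[e_{\sigma n^{-1/5}}]$ is order preserving after a negligible repair. For $h\in C^2$, its MSE multiplied by $n^{4/5}$ tends to

$$R_\sigma(h)=\frac{\sigma^4s^2}{4}+\frac{\kappa v}{\sigma}. \tag{2.5}$$

When $s\ne0$, the ideal choice of $\sigma$, which depends on $h$, gives

$$R^*(h)=\tfrac54\,(\kappa^2v^2|s|)^{2/5}. \tag{2.6}$$

## 3. A Criterion Based on Chains of Failure Rates

We call a function on $[0,\tau]$ *smooth* if it has a Lipschitz fifth derivative. Continuity and compactness will refer to the norm of $C^2[0,\tau]$.

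A *regular model* is a convex set $\mathcal M$ of positive smooth functions with the following property. There are smooth functions $q_0,q_1$ with

$$q_0(x_0)=1,\qquad q_1(x_0)=0,\qquad q_1(x)>0\ \text{ for }x\ne x_0,$$

such that, for each $h\in\mathcal M$, we have $h+\varepsilon_0q_0+\varepsilon_1q_1\in\mathcal M$ for all sufficiently small $|\varepsilon_0|,|\varepsilon_1|$. The positive polynomials of degree at most two form the simplest example.

A *compact part* of $\mathcal M$ is a compact convex subset on which the derivatives of order at most six are uniformly bounded. A function $R$ on $\mathcal M$ is *attainable* if, for every compact part $\mathcal H$, there are estimators $T_n$, order preserving on $\mathcal H$, with

$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal H}\big[\,n^{4/5}E_h\{T_n-h(x_0)\}^2-R(h)\big]\le0. \tag{3.1}$$

Given an increasing sequence of compact parts, a diagonal choice produces one sequence of estimators that has both properties on each part, from some $n$ onward.

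Write $h\preceq\tilde h$ if $h\le\tilde h$ on $[0,\tau]$ and $h(x_0)=\tilde h(x_0)$. This implies $s(h)\le s(\tilde h)$ and $v(h)\le v(\tilde h)$. Let $R[h,\tilde h]$ be the maximum of $R$ on the segment joining $h$ and $\tilde h$. For real $b$, define $G_{h,\tilde h}(b)$ by

$$\int_b^{G_{h,\tilde h}(b)}\big(R[h,\tilde h]-u^2\big)^2\,du=c\,v(h)^2\{s(\tilde h)-s(h)\}. \tag{3.2}$$

The solution is unique. It is at least $b$, and it is continuous and increasing in $b$.

A *chain* is a finite sequence $h_0\preceq\dots\preceq h_m$, with $m\ge0$. Along a chain, put

$$b_0=-\sqrt{R(h_0)},\qquad b_i=G_{h_{i-1},h_i}(b_{i-1}).$$

The chain *passes* if $b_m\le\sqrt{R(h_m)}$.

**Theorem 3.1:** Let $\mathcal M$ be a regular model, and let $R:\mathcal M\to(0,\infty)$ be continuous. The following are equivalent.

(i) $R$ is attainable.

(ii) Every chain in $\mathcal M$ passes.

(iii) There is a function $B$ on $\mathcal M$ with $B^2\le R$ such that, whenever $h\preceq\tilde h$,

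$$\int_{B(h)}^{B(\tilde h)}\big(R[h,\tilde h]-u^2\big)^2du\ \ge\ \frac{9}{250}\,v(h)^2\{s(\tilde h)-s(h)\}. \tag{3.3}$$

When these conditions hold, the estimators in (i) can be taken nonnegative.

The function $B$ plays the role of a normalized bias. Along a chain the target stays fixed, so the bias must rise. It must rise faster when the remaining allowance $R-B^2$ for the variance is smaller. The theorem says that there is no other obstruction. No regularity of $B$ is assumed.

*Proof that (ii) implies (iii):* Let $B(h)$ be the supremum of $b_m$ over all chains ending at $h$. The chain with $m=0$ gives $B\ge-\sqrt R$, and (ii) gives $B\le\sqrt R$. Appending $\tilde h$ to the chains ending at $h$ gives $B(\tilde h)\ge G_{h,\tilde h}(B(h))$, which is (3.3). //

## 4. Necessity of the Criterion

We now prove that (i) implies (ii). The functions $q_0,q_1$ will localize a positive functional, as in Korovkin (1960).

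Fix a chain $h_0\preceq\dots\preceq h_m$. For small $\varepsilon$, the convex hull $\mathcal H$ of the functions $h_i\pm\varepsilon q_0\pm\varepsilon q_1$ is a compact part of $\mathcal M$. Let $T_n$ be order preserving on $\mathcal H$ and satisfy (3.1). Its bias is then $O(\delta)$ on $\mathcal H$.

Let $f$ lie on the polygon through $h_0,\dots,h_m$. Denote by $\langle\cdot\rangle_f$ the uniform average over the failure rates

$$f+\varepsilon_0q_0+\varepsilon_1q_1,\qquad |\varepsilon_0|,|\varepsilon_1|\le n^{-1/5}.$$

These lie in $\mathcal H$ for large $n$. Put

$$\beta_n(f)=\delta^{-1}\langle\operatorname{Bias}T_n\rangle_f,\qquad \bar K_f=\langle K\rangle_f\ge0 .$$

Integrating the first formula of (2.2) in $\varepsilon_0$ and in $\varepsilon_1$ gives, uniformly in $f$,

$$\int\bar K_fq_0=1+O(n^{-1/5}),\qquad \int\bar K_fq_1=O(n^{-1/5}).$$

Outside any neighborhood $J$ of $x_0$, the function $q_1$ is bounded away from zero. The mass of $\bar K_f$ there tends to zero, and so

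$$\int_J\bar K_fq_0\to1\quad\text{uniformly in }f. \tag{4.1}$$

Now take two consecutive members $h\preceq\tilde h$ of the chain. Write

$$g=\tilde h-h,\qquad \Delta=g''(x_0),\qquad f_t=h+tg\quad(0\le t\le1).$$

Fix $0<\eta<1$, and put $r=R[h,\tilde h]+\eta$. Choose $J$ so small that, on $J$:

- $q_0\le(1-\eta)^{-1}$;
- $g(x)\ge(1-\eta)\Delta(x-x_0)^2/2$;
- for large $n$, every failure rate entering an average $\langle\cdot\rangle_{f_t}$, divided by its survival function, is at least $(1-\eta)v(h)$.

The last condition can be met because $v(f_t)\ge v(h)$.

For large $n$, the averaged MSE is at most $\delta^2r$ for all $t$. By (2.2) and Jensen's inequality,

$$n\delta^2\{r-\beta_n(f_t)^2\}\ \ge\ n\langle\operatorname{Var}T_n\rangle_{f_t}\ \ge\ (1-\eta)\,v(h)\int_J\bar K_{f_t}^2 . \tag{4.2}$$

Since $g(x_0)=0$, the target does not change with $t$. Since also $g\ge0$,

$$\delta\,\frac{d}{dt}\beta_n(f_t)=\int\bar K_{f_t}g\ \ge\ (1-\eta)\frac\Delta2\int_J(x-x_0)^2\bar K_{f_t}. \tag{4.3}$$

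Multiply the square of (4.2) by (4.3), and note that $n^2\delta^5=1$. By Lemma 2.3 and (4.1), for large $n$ and all $t$,

$$\{r-\beta_n(f_t)^2\}^2\,\frac{d}{dt}\beta_n(f_t)\ \ge\ (1-\eta)^9c\,v(h)^2\Delta .$$

Integration over $t$ yields

$$\int_{\beta_n(h)}^{\beta_n(\tilde h)}(r-u^2)^2du\ \ge\ (1-\eta)^9c\,v(h)^2\Delta . \tag{4.4}$$

Take a subsequence along which each $\beta_n(h_i)$ has a limit $\beta_i$. By (3.1), $\beta_i^2\le R(h_i)$. Letting $n\to\infty$ and then $\eta\to0$ in (4.4) gives $\beta_i\ge G_{h_{i-1},h_i}(\beta_{i-1})$. Since $\beta_0\ge b_0$, induction gives

$$b_m\le\beta_m\le\sqrt{R(h_m)} .$$

Thus the chain passes. //

## 5. Sufficiency of the Criterion

It remains to prove that (iii) implies (i). We first replace $B$ by a differentiable function of finitely many features of $h$. We then build an estimator whose normalized bias is that function.

Fix a compact part $\mathcal H$. Divide $[0,\tau]$ into $k$ equal intervals $I_1,\dots,I_k$, and let

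$$\pi_kh=(a,s,y_1,\dots,y_k),\qquad a=h(x_0),\quad s=h''(x_0),\quad y_j=\frac k\tau\int_{I_j}h .$$

The set $\Theta_k=\pi_k\mathcal H$ is compact and convex. Subscripts $a,s,y_j$ will denote partial derivatives.

The first lemma uses two devices from the theory of convex Hamilton–Jacobi equations [see Lions (1982)]: a value function defined by paths, and smoothing by convolution.

**Lemma 5.1:** Suppose that (iii) holds, and let $\eta>0$. Then there are an integer $k$ and a $C^\infty$ function $A$ on a neighborhood of $\Theta_k$ such that $A_s>0$ and all $A_{y_j}\ge0$ on $\Theta_k$, and

$$A(\pi_kh)^2+\frac{\kappa\,v(h)}{\sqrt{2A_s(\pi_kh)}}\ \le\ R(h)+\eta\qquad(h\in\mathcal H). \tag{5.1}$$

*Proof:* Constants $C$ in this proof do not depend on $k$.

*Step 1: A neighborhood of $\Theta_k$.* Use the norm $|\theta|=|a|+|s|+k^{-1}\sum|y_j|$. Let $U_k$ be the set of points at distance less than $1/k$ from $\Theta_k$. It is open and convex, and its diameter is at most $C$.

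Take a partition of unity subordinate to the balls $\{|\theta-\pi_kh|<1/k\}$, $h\in\mathcal H$. Since $\mathcal H$ is convex, it gives a continuous map $\theta\mapsto h^\theta$ from $U_k$ to $\mathcal H$ with $|\theta-\pi_kh^\theta|<1/k$.

Let $Y_\theta$ be the step function equal to $y_j$ on $I_j$. The members of $\mathcal H$ are uniformly Lipschitz, so $\|h-Y_{\pi_kh}\|_1\le C/k$ on $\mathcal H$. Hence

$$\|h^\theta-Y_\theta\|_1\le C/k,\qquad \|h^\theta-h^{\theta'}\|_1\le C(|\theta-\theta'|+1/k). \tag{5.2}$$

By compactness, the $L^1$ and $C^2$ distances are uniformly equivalent on $\mathcal H$.

*Step 2: A value function.* Fix $0<\gamma<1$, and put

$$w(h,b)=\frac{c\,v(h)^2}{\{\gamma+(R(h)-b^2)_+\}^2}.$$

This function is uniformly continuous on $\mathcal H\times\mathbb R$, and is bounded away from $0$ and $\infty$.

Write $\theta\preceq\theta'$ if $a=a'$, $s\le s'$ and $y_j\le y_j'$ for all $j$. A *route* is a sequence $\theta_0\preceq\dots\preceq\theta_m$ in $U_k$. Along a route, define $b_0=-\sqrt{R(h^{\theta_0})}$ and

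$$b_i=b_{i-1}+(s_i-s_{i-1})\,w(h^{\theta_{i-1}},b_{i-1})\,1(|\theta_i-\theta_{i-1}|\le1/k).$$

Let $V_k(\theta)$ be the supremum of $b_m$ over the routes ending at $\theta$.

The function $V_k$ is bounded, is nondecreasing for $\preceq$, and satisfies $V_k(\theta)\ge-\sqrt{R(h^\theta)}$. A small translation of a route is again a route, and $b_m$ depends continuously on the translation. Thus $V_k$ is lower semicontinuous, and hence measurable.

Let $\mathbf e$ be the unit vector in the direction of $s$. Appending one step to a route shows that

$$V_k(\theta+t\mathbf e)\ \ge\ V_k(\theta)+t\,w(h^\theta,V_k(\theta)) \tag{5.3}$$

whenever $0<t\le1/k$ and both points lie in $U_k$.

*Step 3: An upper bound.* We claim that, for all large $k$,

$$V_k(\theta)\le\sqrt{R(h^\theta)}+\gamma\qquad(\theta\in U_k). \tag{5.4}$$

If not, then for infinitely many $k$ there is a route whose final value exceeds this bound. Join its points by segments. The polygon has length $|\theta_m-\theta_0|\le C$, because all increments are coordinatewise nonnegative. Traverse it at constant speed as $\theta^k(t)$, $0\le t\le1$, and interpolate the $b_i$ linearly to obtain $b^k(t)$.

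The functions $b^k$ are uniformly bounded and uniformly Lipschitz. By (5.2) and the Arzelà–Ascoli argument, along a subsequence

$$b^k(t)\to b(t),\qquad h^{\theta^k(t)}\to h_t\in\mathcal H,$$

uniformly in $t$, with continuous limits. The first two coordinates of $\theta^k(t)$ tend to $h_t(x_0)$ and $s(h_t)$, and $Y_{\theta^k(t)}\to h_t$ in $L^1$. Therefore $h_t\preceq h_{t'}$ for $t\le t'$. Moreover,

$$b(0)=-\sqrt{R(h_0)},\qquad b(1)\ge\sqrt{R(h_1)}+\gamma .$$

On a step longer than $1/k$, the function $b^k$ is constant. On any other step, its rate of increase per unit of $s$ at time $u$ is $w(h_u,b(u))+o(1)$, uniformly. Hence, for $t\le t'$,

$$b(t')-b(t)\le\{s(h_{t'})-s(h_t)\}\max_{t\le u\le t'}w(h_u,b(u)). \tag{5.5}$$

Put $\beta(t)=B(h_t)$, with $B$ as in (iii). Then $\beta$ is nondecreasing, $\beta(0)\ge b(0)$, and $\beta(1)<b(1)$. Let

$$t_*=\sup\{t:\beta(t)\ge b(t)\}.$$

Monotonicity of $\beta$ and continuity of $b$ give $\beta(t_*)\ge b(t_*)$, so $t_*<1$. For $t>t_*$,

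$$b(t_*)\le\beta(t_*)\le\beta(t)<b(t). \tag{5.6}$$

It follows that $\beta(t_*)=b(t_*)=:b_*$, and that $\beta(t)\to b_*$ as $t\downarrow t_*$.

Put $W=R(h_{t_*})-b_*^2\ge0$. For $t>t_*$ close enough to $t_*$, inequalities (3.3) and (5.5) give, respectively,

$$\beta(t)-b_*\ \ge\ \frac{c\,v(h_{t_*})^2\{s(h_t)-s(h_{t_*})\}}{(W+\gamma/2)^2}\ \ge\ b(t)-b_* .$$

This contradicts (5.6), and proves (5.4).

*Step 4: Smoothing.* Let $\chi$ be a $C^\infty$ probability density supported in $\{|\theta|<1/(2k)\}$. Put $A=V_k*\chi$ near $\Theta_k$. Then $A_{y_j}\ge0$, and (5.3) gives

$$A_s(\pi_kh)\ \ge\ \int w(h^\theta,V_k(\theta))\,\chi(\pi_kh-\theta)\,d\theta\ >\ 0 .$$

Apply Jensen's inequality to $u\mapsto u^2$ and to $u\mapsto u^{-1/2}$, and recall that $2c=\kappa^2$. The left side of (5.1) is at most

$$\int\Big[V_k(\theta)^2+\frac{v(h)}{v(h^\theta)}\big\{\gamma+(R(h^\theta)-V_k(\theta)^2)_+\big\}\Big]\chi(\pi_kh-\theta)\,d\theta .$$

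In this integral $\|h^\theta-h\|_1\le C/k$. The two bounds on $V_k$ give $V_k^2\le R(h^\theta)+C_1\gamma$, where $C_1=1+2\max_{\mathcal H}\sqrt R$. The integral is therefore at most $R(h)+(C_1+1)\gamma+o(1)$, uniformly in $h$ as $k\to\infty$. Choose $\gamma$ small, and then $k$ large. //

**Lemma 5.2:** Let $A$ be $C^\infty$ near $\Theta_k$, with $A_s>0$ and all $A_{y_j}\ge0$ on $\Theta_k$. Then there are nonnegative estimators $T_n$, order preserving on $\mathcal H$, such that uniformly on $\mathcal H$,

$$n^{4/5}E_h\{T_n-h(x_0)\}^2\le A(\pi_kh)^2+\frac{\kappa\,v(h)}{\sqrt{2A_s(\pi_kh)}}+o(1).$$

*Proof:* Now $k$ is fixed, and constants may depend on $k$, $A$ and $\mathcal H$. Write $\theta=\pi_kh$. It suffices to treat large $n$, since constant estimators are order preserving.

*Step 1: A pilot estimate.* Set aside $n_1=\lfloor n^{1/5}\rfloor$ observations. Let $\hat S$ be their empirical survival function, and put $\omega=1/\log n$.

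For $j=0,\dots,3$, choose a bounded function $p_j$ supported in $[-1,1]$ with $\int u^ip_j(u)\,du=j!\,1(i=j)$ for $0\le i\le6$. Estimate $S^{(j)}(x_0)$ by

$$\omega^{-j-1}\int\hat S(x)\,p_j\Big(\frac{x-x_0}{\omega}\Big)dx .$$

This is an average of independent terms bounded by $C\omega^{-3}$. Its bias is $O(\omega^4)$, because $S$ has seven bounded derivatives. Estimate each $S(j\tau/k)$ by $\hat S(j\tau/k)$.

The true values of all these quantities lie in a compact box on which the survival probabilities are bounded away from zero. On that box $\theta$ is a Lipschitz function of them. Project the estimates onto the box, apply this function, and take the Euclidean projection onto $\Theta_k$. The result $\hat\theta\in\Theta_k$ satisfies

$$E_h|\hat\theta-\theta|\le C(\omega^4+\omega^{-3}n_1^{-1/2})=O(\omega^4). \tag{5.7}$$

Changing one pilot observation changes $\hat\theta$ by at most $C\omega^{-3}/n_1$.

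*Step 2: The estimator.* For $u\in\Theta_k$, put $\sigma(u)^2=2\delta A_s(u)$ and

$$L_u=\{1+\delta A_a(u)\}\,e_{\sigma(u)}+\delta\,\frac k\tau\sum_jA_{y_j}(u)\,1_{I_j}.$$

For large $n$, $L_u$ is nonnegative and supported in $[0,\tau]$. Using the remaining $N=n-n_1$ observations in $\hat h[\cdot]$, define

$$T^\circ=\hat h[L_{\hat\theta}]+\delta\{A(\hat\theta)-\hat\theta\cdot\nabla A(\hat\theta)\}. \tag{5.8}$$

By Taylor's formula, $\int L_uh=h(x_0)+\delta\,\theta\cdot\nabla A(u)+O(\delta^2)$. Put

$$\psi(u)=A(u)+(\theta-u)\cdot\nabla A(u).$$

By (2.3), conditionally on the pilot sample,

$$E_h(T^\circ\mid\text{pilot})=h(x_0)+\delta\,\psi(\hat\theta)+O(\delta^2), \tag{5.9}$$

$$\operatorname{Var}_h(T^\circ\mid\text{pilot})=\delta^2\Big\{\frac{\kappa\,v(h)}{\sqrt{2A_s(\hat\theta)}}+o(1)\Big\}.$$

The remainders are uniform in $h$ and in the pilot sample. Since $\psi(\theta)=A(\theta)$, (5.7) shows that $T^\circ$ has the required MSE.

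*Step 3: The response.* By (2.4), the $N$ main observations together contribute at least $-o(\delta)$ to the sum (2.1), uniformly in $x$ and $h$.

For the pilot observations, the essential point is that $\psi$ is stationary at the true value. Indeed $\nabla\psi(u)=\nabla^2A(u)(\theta-u)$, so $|\nabla\psi(u)|\le C|u-\theta|$ on the convex set $\Theta_k$. Substituting any two values for one pilot observation therefore gives values of $\psi(\hat\theta)$ that differ by at most

$$C\,\frac{\omega^{-3}}{n_1}\Big(|\hat\theta-\theta|+\frac{\omega^{-3}}{n_1}\Big),$$

where $\hat\theta$ is computed from the unaltered sample. By (5.7) and (5.9), the total contribution of the pilot observations to (2.1) has absolute value at most

$$C\delta\,\omega^{-3}(\omega^4+\omega^{-3}/n_1)+Cn_1\delta^2=o(\delta).$$

Thus the response of $T^\circ$ is at least $-o(\delta)$, uniformly.

*Step 4: Nonnegativity and repair.* We always have $T^\circ\ge-C\delta$. If $T^\circ<0$, then at most $C\delta N\sigma(\hat\theta)$ main observations fall within $\sigma(\hat\theta)$ of $x_0$. Given the pilot, their number is binomial with mean of order $N\sigma(\hat\theta)\asymp n^{4/5}$. So $P_h(T^\circ<0)\le\exp(-n^{4/5}/C)$, and the same bound holds with any one observation fixed.

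By (2.1), replacing $T^\circ$ by $\max(T^\circ,0)$ changes the response by $o(\delta)$. It does not increase the MSE. Finally, apply Lemma 2.4, which adds a nonnegative term of size $o(\delta)$. //

For each integer $j\ge1$, Lemmas 5.1 and 5.2 give nonnegative order-preserving estimators for which the left side of (3.1) is at most $1/j$. Letting $j$ increase slowly enough with $n$ gives (3.1). This completes the proof of Theorem 3.1. //

## 6. A Comparison of the MSE's with Those of Kernel Estimates

### 6.1 The effect of additional smoothness

**Theorem 6.1:** Let $\mathcal U$ be an open convex set of positive functions in $C^2[0,\tau]$, and let $R$ be positive and continuous on $\mathcal U$. Let $\mathcal V$ be a linear space of smooth functions that is dense in $C^2[0,\tau]$. Then $\mathcal U\cap\mathcal V$ is a regular model, and $R$ is attainable on it if and only if every chain in $\mathcal U$ passes. In particular, attainability does not depend on $\mathcal V$.

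*Proof:* Suppose that $g\in C^2$, $g\ge0$ and $g(x_0)=0$. Density is preserved under finitely many continuous linear constraints. So there is $\tilde g\in\mathcal V$ with $\tilde g(x_0)=\tilde g'(x_0)=0$, at distance less than $\varepsilon$ from $g+\varepsilon(x-x_0)^2$. By Taylor's formula, $\tilde g\ge\varepsilon(x-x_0)^2/2$.

Taking $g=0$ supplies $q_1$, and $q_0$ exists by density. Applying the approximation to the increments of a chain shows that every chain in $\mathcal U$ is a limit of chains in $\mathcal U\cap\mathcal V$. Since $b_m$ depends continuously on the chain, the result follows from Theorem 3.1. //

For example, $\mathcal V$ may consist of the restrictions to $[0,\tau]$ of the integrable functions whose Fourier transforms vanish outside a given interval about zero. This space is dense, since a functional annihilating it is a compactly supported distribution whose Fourier transform is entire and vanishes on an interval. The larger spaces defined by exponential bounds on the Fourier transform, as in Singpurwalla and Wong (1980), are therefore dense too.

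### 6.2 The minimax constant

For a regular model $\mathcal M$, define

$$D=\sup\sum_{i=1}^mv(h_{i-1})^2\{s(h_i)-s(h_{i-1})\},$$

where the supremum is over all chains in $\mathcal M$.

**Theorem 6.2:** A positive constant $R$ is attainable on a regular model if and only if

$$R\ \ge\ (27D/800)^{2/5}.$$

*Proof:* For constant $R$, the integrals in (3.2) add along a chain. Thus all chains pass if and only if

$$cD\le\int_{-\sqrt R}^{\sqrt R}(R-u^2)^2du=\tfrac{16}{15}R^{5/2}.\qquad//$$

As an example, put $\Lambda(h)=\int_0^{x_0}h$, and take all positive smooth $h$ with

$$h(x_0)<\bar a,\qquad \Lambda(h)<\bar\Lambda,\qquad |h''(x_0)|<\bar s .$$

With $\bar v=\bar ae^{\bar\Lambda}$, clearly $D\le2\bar s\bar v^2$.

To see that equality holds, fix a compactly supported $C^\infty$ function $\phi\ge0$ equal to $u^2/2$ near zero, and let

$$g_\varepsilon(x)=\varepsilon^2\phi\{(x-x_0)/\varepsilon\}. \tag{6.1}$$

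Adding a positive multiple of $g_\varepsilon$ raises $s$ by any prescribed amount. For small $\varepsilon$ it hardly changes $\Lambda$ and $v$. So a single step can take $s$ from near $-\bar s$ to near $\bar s$ with $v$ near $\bar v$.

The minimax constant is therefore $(15/16)^{2/5}(\kappa^2\bar v^2\bar s)^{2/5}$. By Lemma 2.3 and (2.5), the best symmetric nonnegative kernel with a nonrandom bandwidth has constant $\frac54(\kappa^2\bar v^2\bar s)^{2/5}$. The ratio is

$$\tfrac45(15/16)^{2/5}\approx0.780 .$$

### 6.3 The price of adapting the bandwidth

Data-based local bandwidths aim at the ideal error $R^*$ of (2.6); see Müller and Wang (1990). We now find how close an order-preserving estimator can come.

We shall use two differential forms of (3.3). First, suppose that $B$ satisfies (iii). Consider a line $h_s=h+\{s-s(h)\}g_\varepsilon$ in the model. Then $\beta(s)=B(h_s)$ is nondecreasing. At its points of differentiability, (3.3) gives $(R-\beta^2)^2\beta'\ge cv^2$. Hence, almost everywhere, $\beta'>0$ and

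$$\beta(s)^2+\frac{\kappa\,v(h_s)}{\sqrt{2\beta'(s)}}\le R(h_s). \tag{6.2}$$

Conversely, suppose that $B$ is a $C^1$ function of $(h(x_0),s,\Lambda)$ with

$$B_\Lambda\ge0,\qquad B_s>0,\qquad B^2+\kappa v/\sqrt{2B_s}\le R. \tag{6.3}$$

Integration along the segment from $h$ to $\tilde h$ then gives (3.3), so $R$ is attainable.

**Theorem 6.3:** Let $0\le\Lambda_1<\Lambda_2\le\infty$. Let $\mathcal M_+$ and $\mathcal M_-$ consist of all positive smooth $h$ with $\Lambda_1<\Lambda(h)<\Lambda_2$ and with $h''(x_0)>0$ and $h''(x_0)<0$, respectively. Let $\lambda>0$.

(a) $\lambda R^*$ is attainable on $\mathcal M_+$ if and only if $\lambda\ge5^{2/5}$.

(b) If $\Lambda_2<\infty$, put $\rho=e^{(\Lambda_2-\Lambda_1)/5}$ and $Q=\rho+\rho^2+\rho^3+\rho^4$. Then $\lambda R^*$ is attainable on $\mathcal M_-$ if and only if

$$\lambda\ \ge\ 5^{2/5}\,\frac{1+Q}{5}\Big(\frac4Q\Big)^{4/5}. \tag{6.4}$$

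If $\Lambda_2=\infty$, no multiple of $R^*$ is attainable on $\mathcal M_-$.

*Proof:* Let $\Psi(z)=z^2+\{5/(2z)\}^{1/2}$ for $z>0$. This function is convex. The substitution $z=5^{1/5}u^2/2$ gives

$$\Psi=\tfrac14\,5^{2/5}(u^4+4/u).$$

Thus $\min\Psi=\frac54\,5^{2/5}$. Also, $\max\{\Psi(z),\Psi(\rho^2z)\}$ is least when its two terms agree, that is, when $u^5=4/Q$. Its least value is $5/4$ times the right side of (6.4).

*Sufficiency.* For (a), take $B=z(\kappa^2v^2s)^{1/5}$, where $z$ minimizes $\Psi$. Since $v=h(x_0)e^\Lambda$, we have $B_\Lambda>0$. Moreover,

$$B^2+\kappa v/\sqrt{2B_s}=\Psi(z)(\kappa^2v^2s)^{2/5},$$

so (6.3) holds.

For (b), let $z$ minimize $\max\{\Psi(z),\Psi(\rho^2z)\}$, and take

$$B=-z\{\kappa^2h(x_0)^2e^{2\Lambda_2}|s|\}^{1/5}.$$

Now $B_\Lambda=0$, and

$$B^2+\kappa v/\sqrt{2B_s}=\Psi\big(ze^{2(\Lambda_2-\Lambda)/5}\big)(\kappa^2v^2|s|)^{2/5}.$$

The argument of $\Psi$ lies between $z$ and $\rho^2z$. By convexity, (6.3) holds again.

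*Necessity.* Suppose that $\lambda R^*$ is attainable on $\mathcal M_\pm$, and let $B$ be as in (iii). Given $\ell>0$ and $0<\eta<1$, take a line $h_s$ in the model, with $1\le|s|\le e^\ell$. Let $v$ be the least value of $v(h_s)$ on it. By choosing $\varepsilon$ small in (6.1), we can ensure that $v(h_s)\le(1+\eta)v$.

Write

$$B(h_s)=\pm(\kappa^2v^2|s|)^{1/5}z(t),\qquad t=\log|s| .$$

Then $|z|\le C$, with $C$ depending only on $\lambda$. By (6.2), almost everywhere,

$$z^2+\{2(z/5+z')\}^{-1/2}\le\tfrac54\lambda(1+\eta).$$

Since $e^{t/5}z(t)$ is nondecreasing, $\int_0^\ell z'\le z(\ell)-z(0)\le2C$. If $\bar z$ is the mean of $z$ over $[0,\ell]$, Jensen's inequality gives

$$\bar z^2+(2\bar z/5+4C/\ell)^{-1/2}\le\tfrac54\lambda(1+\eta).$$

Let $\ell\to\infty$ and $\eta\to0$. Every limit point $z_*$ of $\bar z$ is positive and satisfies $\Psi(z_*)\le5\lambda/4$. This proves (a).

For (b), take any $\rho_0>1$ with $5\log\rho_0<\Lambda_2-\Lambda_1$. Use two lines. The first has $\Lambda$ close to $\Lambda_1$. The second is obtained from it by adding a smooth nonnegative function, compactly supported in $(0,x_0)$, with integral $5\log\rho_0$.

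This addition multiplies $v$ by $\rho_0^5$, and cannot decrease $B$. Hence the limit points $z_1,z_2$ for the two lines, taken along a common subsequence, satisfy $z_2\le\rho_0^2z_2\le z_1$. By convexity,

$$\max\{\Psi(z_2),\Psi(\rho_0^2z_2)\}\le5\lambda/4 .$$

This gives (6.4) with $\rho_0$ in place of $\rho$. Let $\rho_0\uparrow\rho$. If $\Lambda_2=\infty$, let $\rho_0\to\infty$; the bound then diverges. //

The asymmetry has a simple source. Raising the failure rate at early ages leaves fewer units at risk at $x_0$, and the ideal window widens. Where $h$ is convex, a wider window raises the expected estimate. Where $h$ is concave it lowers the expected estimate, which order preservation forbids.

### 6.4 Admissibility of the Epanechnikov estimate

The improvement in Section 6.2 used bounds on $h$. Without such bounds there is no uniform improvement.

**Theorem 6.4:** Let $\mathcal M$ consist of all positive smooth functions, and let $\sigma>0$. If $R$ is positive, continuous and attainable on $\mathcal M$, and $R\le R_\sigma$, then $R=R_\sigma$.

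*Proof:* Suppose that $R(h)<R_\sigma(h)$, and put $v=v(h)$. Take the line $h_s$ through $h$, for $|s|\le\ell$. For fixed $\ell$ and small $\varepsilon$ it lies in $\mathcal M$, and $v(h_s)\to v$ uniformly as $\varepsilon\to0$.

Put $d(s)=\beta(s)-\sigma^2s/2$. In (6.2), bound the convex function $(2\beta')^{-1/2}$ below by its tangent at $\beta'=\sigma^2/2$. As $\varepsilon\to0$, this gives

$$d^2+\sigma^2s\,d-\kappa v\sigma^{-3}d'\ \le\ R(h_s)-R_\sigma(h_s)+o(1).$$

Integrate over $[-\ell,\ell]$ against the centered normal density $p$ with variance $\kappa v/\sigma^5$. The singular part of the derivative of $d$ is nonnegative. Integration by parts therefore shows that the two terms linear in $d$ contribute at least $-\kappa v\sigma^{-3}[dp]_{-\ell}^{\ell}$. Since $|d(s)|\le C(1+|s|)$,

$$\int_{-\ell}^{\ell}\{R_\sigma(h_s)-R(h_s)\}\,p(s)\,ds\le C(1+\ell)p(\ell)+o(1).$$

The functions $g_\varepsilon$ are bounded in $C^2$. By continuity at $h$, the integrand is therefore bounded away from zero on an interval about $s(h)$ that does not depend on $\varepsilon$. It is nonnegative elsewhere. Letting $\varepsilon\to0$ and then $\ell\to\infty$ gives a contradiction. //

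## 7. Concluding Remarks

In the setting of Theorem 3.1, one family of estimators suffices. Every positive continuous bound attained by any order-preserving estimator is attained by the corrected Epanechnikov estimates (5.8), truncated at zero and repaired. If a proposed bound fails on even one chain, then every sequence of estimators meeting it must, for infinitely many $n$, respond negatively to some increase of the failure rate. By Theorem 6.3, this applies to any bandwidth selector whose normalized MSE tends to $R^*$ uniformly on the compact parts of $\mathcal M_+$ or $\mathcal M_-$, even if its kernel is nonnegative.

Our constraint concerns the mean of the estimator, at the failure rates in a compact part of the model. One could demand more, such as order preservation at all bounded failure rates. The chain criterion remains necessary under any stronger requirement, but we do not claim that it remains sufficient.

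Finally, the results are asymptotic. The pilot estimate in Section 5 was chosen to keep the proof short, and we make no claim about its behavior in samples of moderate size. Random censoring and the boundary point $x_0=0$ are not treated.

## REFERENCES

[1] ANDERSEN, P. K., Ø. BORGAN, R. D. GILL and N. KEIDING (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

[2] BARTLETT, M. S. (1963). Statistical estimation of density functions. *Sankhyā* **A-25** 245–254.

[3] BROWN, L. D. and R. H. FARRELL (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* **85** 1147–1153.

[4] BROWN, L. D. and M. G. LOW (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* **19** 329–337.

[5] DERUMIGNY, A. and J. SCHMIDT-HIEBER (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

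[6] DONOHO, D. L. and R. C. LIU (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[7] EFRON, B. and I. M. JOHNSTONE (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

[8] EPANECHNIKOV, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

[9] HODGES, J. L. and E. L. LEHMANN (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 13–22.

[10] KOROVKIN, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing, Delhi.

[11] LIONS, P.-L. (1982). *Generalized Solutions of Hamilton–Jacobi Equations*. Pitman, Boston.

[12] LOW, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

[13] MÜLLER, H.-G. and J.-L. WANG (1990). Locally adaptive hazard smoothing. *Probab. Theory Related Fields* **85** 523–538.

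[14] ROSENBLATT, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

[15] SACKS, J. and W. STRAWDERMAN (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, **2** 287–304. Academic Press, New York.

[16] SINGPURWALLA, N. D. and M.-Y. WONG (1980). Fourier integral estimate of the failure rate function and its mean square error properties. Technical Paper Serial T-416, Institute for Management Science and Engineering, The George Washington University.

[17] TERRELL, G. R. and D. W. SCOTT (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8** 1160–1163.

[18] WATSON, G. S. and M. R. LEADBETTER (1964). Hazard analysis I. *Biometrika* **51** 175–184.
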